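# The Minimax Risk of Meta Learning with Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a learned prior hypothesis can help when the loss is not convex. The losses are $G$-Lipschitz, $\rho$-weakly convex and $L$-smooth on $\mathbb R^d$, where $\rho\le L\le\infty$. There are $n$ tasks with $K\ge2$ samples each. The optimal task parameters lie in a ball of radius $R\le G/\rho$ and have variance at most $V^2\le R^2$. We show that the minimax excess risk is, up to universal constants, $\psi(K,V)+\psi(nK,R)$, where

$$\psi(N,r)=\min\Big\{Lr^2,\frac{Gr}{\sqrt N}\Big\}+r^2\min\Big\{\rho,\sqrt{\frac{\rho\,\min\{L,G/r\}\,d}{N}}\Big\}.$$

For transfer from a given prior, the exactly solved minibatch proximal update is optimal, and we compute the exact error floor in unbounded dimension. In contrast, freezing a learned prior before the proximal update is suboptimal: in the worst case, it needs $\Omega(d)$ tasks to reduce the non-convex term by more than a constant factor. Sec. 3 states the results. Appendix A proves those on hypothesis transfer, and Appendix B proves those on meta learning.

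## 1 Introduction

Meta-MinibatchProx, due to Zhou, Yuan, Xu, Yan and Feng [1], learns a prior $c$ from past tasks. It then adapts to a new task by minimizing the empirical loss plus $\frac\lambda2\|w-c\|^2$. Suppose the optimal task parameters have mean squared distance $V^2$ from $c$. For convex losses, the excess risk is at most $\frac{4G^2}{\lambda K}+\frac\lambda2V^2$. For non-convex $L$-smooth losses, Theorem 5 of [1] gives

$$\frac{4G^2}{(\lambda-L)K}+\frac\lambda2V^2,\qquad\lambda>L.\tag{1}$$

The method was designed for non-convex models, but (1) does not show that adaptation helps them. The bound always exceeds $LV^2/2$, which the unadapted prior already achieves by smoothness. It also does not account for learning the prior. Three questions remain. Is the error floor real? What can any meta learner achieve? Is a prior hypothesis an adequate summary of past tasks?

We answer these questions for Lipschitz, weakly convex losses with $\rho R\le G$. Smooth losses correspond to $\rho=L$, and convex losses to $\rho=0$.

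- **Hypothesis transfer.** The optimal risk from a prior at distance $r$ is of order $\psi(K,r)$. For smooth losses, the proximal update satisfies the convex guarantee, up to constants, once $\lambda\gtrsim\min\{\rho,\sqrt{\rho Ld/K}\}$. In unbounded dimension the floor is real, and it equals $\frac{\rho L}{2(\rho+L)}r^2$.
- **Meta learning.** For $K\ge2$, the minimax risk is of order $\psi(K,V)+\psi(nK,R)$, with no logarithmic gap. Reaching a risk well below $\rho R^2$ requires exponentially many loss evaluations.
- **Frozen priors.** With enough tasks, the exact solution of Meta-MinibatchProx is minimax optimal. With fewer than a constant times $d$ tasks, every frozen prior followed by a proximal update pays the single-task non-convex term in the worst case. This holds even when all tasks share a global minimizer.

## 2 Related Work

**Meta learning.** Dimension-free guarantees for a learned bias or initialization are known for convex losses [1, 2, 3], and [3] gives a matching regret lower bound. Statistical lower bounds for meta linear regression appear in [4, 5]. Balcan et al. [6] treat non-convex piecewise-Lipschitz losses under a different notion of task similarity. Our two meta estimators are variants of mean-regularized multi-task learning [7] and of the validation objective of implicit MAML [8].

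**Non-convex stochastic optimization.** Work on weakly convex problems mostly concerns stationary points [9, 10], whereas we study global excess risk. For that criterion, the general bounds we know are $Gr/\sqrt K+\rho r^2$, from stability as in [1], and bounds of order $\sqrt{d/K}$, from uniform convergence (see [11] for a recent treatment). Even their minimum can be loose by a factor $\sqrt d$. To our knowledge, the minimax rate was unknown even for one task.

**Techniques.** Our stability argument is standard [12, 13, 1]. Separating a linear term from a nonnegative Bregman remainder is the idea that Carmon, Livni and Yehudayoff [14] used for convex empirical risk minimization. We combine it with chaining and with offset inequalities in the spirit of [15]. Our lower bounds adapt Feldman's random caps [16] and the random coordinate projections of [13]. Those constructions defeat empirical risk minimization on convex problems. With small concave wells added, they defeat every learner.

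## 3 Theoretical Results

### 3.1 Problem Formulation

Write $\ell(w,z)$ for the loss of $w\in\mathbb R^d$ on a sample $z$. A learner observes the whole function $\ell(\cdot,z)$ and outputs a parameter vector.

**Assumption 1.** Every $\ell(\cdot,z)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, and $\ell(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex. Here $0\le\rho\le L\le\infty$ and $G,L>0$. The value $L=\infty$ imposes no differentiability.

This assumption is in force throughout. We also assume that losses are integrable and that minimizers are selected measurably. The symbols $\lesssim,\gtrsim,\asymp$ and the letter $C$ refer to universal constants.

A task $T$ is a distribution of samples. Its risk $\mathcal L_T(w)=\mathbb E_{z\sim T}\ell(w,z)$ has a global minimizer $w_T^\circ$, and its excess risk is $\Delta_T(w)=\mathcal L_T(w)-\mathcal L_T(w_T^\circ)$. The empirical risk on a set $D_T$ of $K$ independent samples is $\mathcal L_{D_T}$. For $r>0$ and $N\ge1$, define

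$$L_r=\min\Big\{L,\frac Gr\Big\},\qquad \rho_N(r)=\min\Big\{\rho,\sqrt{\frac{\rho L_rd}{N}}\Big\},\qquad \chi(N,r)=\min\Big\{Lr^2,\frac{Gr}{\sqrt N}\Big\}.$$

Thus $\psi(N,r)=\chi(N,r)+\rho_N(r)r^2$. Note that $\rho r\le G$ implies $\rho\le L_r$.

### 3.2 Statistical Justification: Optimal Hypothesis Transfer under Non-convex Setting

Let $\mathcal W$ be a closed convex set containing the prior $c$ and $w_T^\circ$. The proximal update $\widehat w$ is a global minimizer in

$$\phi_{D_T}(c)=\min_{w\in\mathcal W}\ \mathcal L_{D_T}(w)+\frac\lambda2\|w-c\|^2.\tag{2}$$

Put $\mathcal E(w)=\Delta_T(w)+\frac\lambda2\|w-c\|^2$ and $\Phi_T(c)=\mathbb E_{D_T}\phi_{D_T}(c)-\mathcal L_T(w_T^\circ)$. Expressions involving $L=\infty$ are read as limits.

**Theorem 1.** *For every $\lambda>0$, we have $\Phi_T(c)\le\frac{\lambda L}{2(\lambda+L)}\|c-w_T^\circ\|^2$. Moreover, for a universal constant $C_0\ge2$:*

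*(1) If $\lambda>\rho$, then $\mathbb E\,\mathcal E(\widehat w)\le\Phi_T(c)+\frac{2G^2}{(\lambda-\rho)K}$.*

*(2) If $r>0$, $\rho r\le G$ and $\lambda\ge C_0\rho_K(r)$, then*

$$\mathbb E\,\mathcal E(\widehat w)\le2\Phi_T(c)+C\Big(\lambda r^2+\frac{G^2}{\lambda K}\Big).$$

Appendix A.2 contains the proof. Part (1) slightly sharpens the argument of [1]. Part (2) is the new statement, since it covers values of $\lambda$ for which (2) is non-convex. For finite $L$, letting $r\to0$ gives

$$\mathbb E\Delta_T(\widehat w)\lesssim\lambda\|c-w_T^\circ\|^2+\frac{G^2}{\lambda K}\qquad\text{whenever }\lambda\ge C_0\min\{\rho,\sqrt{\rho Ld/K}\}.$$

We will use the tuned value

$$\lambda(K,r)=C_0\rho_K(r)+\frac{2G^2}{K\chi(K,r)}.$$

For this value, Appendix A.2 also shows that

$$\mathbb E\,\mathcal E(\widehat w)\le2\Phi_T(c)+C\psi(K,r),\qquad \min\{\lambda,L\}r^2+\frac{G^2}{\lambda K}\lesssim\psi(K,r).\tag{3}$$

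Let $\mathcal M_d(K,r)$ be the minimax expected excess risk from $K$ samples. The worst case is over all losses satisfying Assumption 1 and all tasks with $\|w_T^\circ\|\le r$.

**Theorem 2.** *Suppose $\rho r\le G$, and let $\kappa=\frac{\rho L}{2(\rho+L)}$.*

*(1) For all $d,K\ge1$, we have $\mathcal M_d(K,r)\asymp\psi(K,r)$.*

*(2) For all $K\ge1$, we have $\kappa r^2\le\sup_d\mathcal M_d(K,r)\le\kappa r^2+2Gr/\sqrt K$.*

*The proximal update attains both upper bounds. The lower bounds also hold on average over a task drawn from a known distribution.*

Appendix A.3 contains the proof. To interpret the result, take $G=r=1$ and $L=\infty$. For small $\epsilon\ge\rho$, the sample complexity is $\Theta(1/\epsilon^2)$. For $\epsilon<\rho/2$, no dimension-free sample size suffices. For $\epsilon$ below a small constant times $\rho$, the sample complexity is

$$\Theta\Big(\frac{1+\rho d}{\epsilon^2}\Big).$$

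Negative curvature of size $1/d$ is therefore statistically free. At $\rho=1/d$ and $K=d^3$, both earlier bounds in Sec. 2 exceed the true rate by a factor $\sqrt d$.

### 3.3 Minimax Risk of Meta Learning

Tasks $T_1,\dots,T_n$ are drawn independently from an environment $\mathcal T$. The learner receives $K$ samples from each and is evaluated on the new task $T_n$.

**Assumption 2.** Almost surely $\|w_T^\circ\|\le R$, and $\mathbb E\|w_T^\circ-\bar w\|^2\le V^2$, where $\bar w=\mathbb Ew_T^\circ$. Here $0<V\le R$ and $\rho R\le G$.

Let $\mathcal M_d(n,K,V,R)$ be the minimax expected excess risk on $T_n$ under Assumptions 1 and 2. The learner may use the constants in these assumptions.

**Theorem 3.** *Let $d,n\ge1$ and $K\ge2$.*

*(1) The minimax risk satisfies*

$$\mathcal M_d(n,K,V,R)\asymp\psi(K,V)+\psi(nK,R).$$

*(2) Suppose a learner accesses the losses only through values and derivatives at no more than $\frac12e^{d/8}-1$ points. Then its worst-case risk is $\gtrsim\rho R^2$.*

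Appendix B.1 contains the proof. The term $\psi(K,V)$ is the cost of adaptation, and no number of past tasks removes it. The term $\psi(nK,R)$ is the cost of locating the prior. Its non-convex part stays at $\rho R^2$ until the total sample size reaches $dL_R/\rho$, which can be much larger than $d$.

Two estimators give the upper bound. Both include the new task when fitting the prior. Write $\mathbb B=\{w:\|w\|\le R\}$.

**Estimator A.** With $m=\frac1n\sum_iw_i$ and $\lambda>\mu\ge2\rho$, minimize

$$\frac1n\sum_{i=1}^n\Big[\mathcal L_{D_{T_i}}(w_i)+\frac\lambda2\|w_i-m\|^2\Big]+\frac\mu2\|m\|^2,\tag{4}$$

and return $w_n$. This is equivalent to the Meta-MinibatchProx objective with weight decay on the prior. It is strongly convex for $\mu>0$.

**Estimator B.** Take disjoint subsets $D_i',D_i''$ of $D_{T_i}$, each of size $k=\lfloor K/2\rfloor$. For $c$ in a finite net of $\mathbb B$, let $u_i(c)$ be the update (2) on $D_i'$ with $\mathcal W=\mathbb B$. Choose $\widehat c$ to minimize

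$$J(c)=\frac1n\sum_{i=1}^n\Big[\mathcal L_{D_i''}(u_i(c))+\frac\lambda2\|u_i(c)-c\|^2\Big],\tag{5}$$

breaking ties by a fixed order, and return $u_n(\widehat c)$.

Estimator B takes exponential time. By part (2), exponentially many evaluations are unavoidable for risks well below $\rho R^2$.

### 3.4 Benefit and Limit of a Frozen Prior

A *frozen-prior method* computes $c$ from $T_1,\dots,T_{n-1}$ and then applies (2) to $D_{T_n}$ with $\mathcal W=\mathbb R^d$. Meta-MinibatchProx has this form.

**Theorem 4.** *(1) Under Assumption 2, let $n\ge2$ and $\lambda=\lambda(K,V)$, and let $c$ minimize $\sum_{i<n}\phi_{D_{T_i}}$ over $\mathbb B$. Then*

$$\mathbb E\Delta_{T_n}(\widehat w)\lesssim\psi(K,V)+GR\sqrt{d/n}.$$

*(2) Let $0<\rho\le G/R$ and $K\ge1$. Let $d$ exceed a universal constant, and let $n\le10^{-6}d$. Consider any rule for choosing $c$, even one that knows the distributions $T_1,\dots,T_{n-1}$. There is an environment whose tasks share a global minimizer in $\mathbb B$ and for which, with probability at least $3/4$,*

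$$\Delta_{T_n}(\widehat w)\gtrsim\rho_K(R)R^2$$

*simultaneously for every $\lambda>0$ and every minimizer $\widehat w$ of (2).*

Appendix B.2 contains the proof. By part (1), Meta-MinibatchProx with exact global minimization is minimax optimal once $GR\sqrt{d/n}\le\psi(K,V)$.

Part (2) shows that it can be far from optimal with fewer tasks. Take $\rho=L=G=R=1$, $K=d$ and $n=\lfloor10^{-6}d\rfloor$, and let $V\to0$. Every frozen-prior method then has constant worst-case risk, while the minimax risk is of order $d^{-1/2}$. For convex losses, frozen priors have dimension-free guarantees [2, 3], so this obstruction comes from non-convexity.

## 4 Conclusion

For weakly convex losses, the cost of non-convexity is governed by $\rho_N(r)$. It is paid once within a task and once across tasks. These are worst-case results for a class of losses, and particular architectures may behave better. Our optimal estimators use the problem constants, and those that go below the error floor solve non-convex problems globally.

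## A Proof of the Results in Sec. 3.2

### A.1 Auxiliary Lemmas

For independent $z_1,\dots,z_N$ and functions $f=(f_1,\dots,f_N)$, write

$$P_Nf=\frac1N\sum_jf_j(z_j),\qquad Pf=\frac1N\sum_j\mathbb Ef_j(z_j).$$

The samples need not be identically distributed.

**Lemma 1.** *Let each $f_j(\cdot,z)$ be $\Gamma$-Lipschitz in a Euclidean norm, and let $\Omega$ be a fixed regularizer. Suppose $P_Nf+\Omega$ is $\alpha$-strongly convex in that norm for every sample. Then its minimizer $\widehat W$ over a closed convex set satisfies*

$$\mathbb E(P-P_N)f(\widehat W)\le\frac{2\Gamma^2}{\alpha N}.$$

*Proof.* Replace $z_j$ by an independent copy, and call the new minimizer $W^j$. Adding the two strong convexity inequalities gives

$$\alpha\|W^j-\widehat W\|^2\le\frac{2\Gamma}N\|W^j-\widehat W\|.$$

By exchanging $z_j$ with its copy, the expected gap equals $\frac1N\sum_j\mathbb E[f_j(W^j,z_j)-f_j(\widehat W,z_j)]$. Lipschitz continuity gives the claim. □

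**Lemma 2.** *Let $\theta\in(0,1]$ and $t\ge0$.*

*(1) If $|X_j|\le M$ for all $j$, then with probability at least $1-e^{-t}$,*

$$(P-P_N)X\le\frac\theta MPX^2+\frac{Mt}{\theta N}.$$

*(2) Let $\mathcal C\subset\mathbb R^d$ lie in a ball of radius $r$. Suppose $0\le b_j(c,z)\le M$ and $b_j(\cdot,z)$ is $(M/r)$-Lipschitz on $\mathcal C$. Then with probability at least $1-e^{-t}$,*

$$(P-P_N)b(c)\le\theta Pb(c)+\frac{CM(d+t)}{\theta N}\qquad\text{for all }c\in\mathcal C.$$

*Proof.* Since $e^y\le1+y+y^2$ on $[-1,1]$,

$$\mathbb E\exp\Big(\frac{\theta N}M(P-P_N)X\Big)\le\exp\Big(\frac{\theta^2N}{M^2}PX^2\Big).$$

Markov's inequality gives (1).

For (2), continuity and separability reduce the claim to finite $\mathcal C$. For each $l\ge0$, partition $\mathcal C$ into at most $(3\cdot2^l)^d$ cells of diameter at most $2r2^{-l}$. In each cell, fix a point that minimizes $Pb$, and let $\pi_lc$ be that point in the cell of $c$. Set

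$$X^0=b(\pi_0c),\qquad X^l=b(\pi_lc)-b(\pi_{l-1}c).$$

Then $b(c)=\sum_lX^l$ and $|X^l|\le M_l:=6M2^{-l}$. Nonnegativity and the choice of representatives give

$$P(X^l)^2\le M_lP|X^l|\le2M_lPb(c).$$

There are at most $(3\cdot2^l)^{2d}$ possible increments at level $l$. Apply (1) to each of them with

$$\theta_l=\theta2^{-l/2}/8,\qquad t_l=t+l+1+2d\log(3\cdot2^l).$$

The total failure probability is at most $e^{-t}$. The claim follows from $\sum_l2\theta_l\le\theta$ and $\sum_lM_lt_l/\theta_l\lesssim M(d+t)/\theta$. □

Subgradients of $\ell$ are defined through the convex function $\ell+\frac\rho2\|\cdot\|^2$. We use the standard fact that every subgradient of the expectation of finite convex functions is the expectation of a measurable selection of their subgradients [17].

**Lemma 3.** *Fix $a\in\mathbb R^d$ and $g(z)\in\partial\ell(a,z)$. Define the remainder at $a$ by*

$$B(u,z)=\ell(u,z)-\ell(a,z)-\langle g(z),u-a\rangle+\min\Big\{\frac\rho2\|u-a\|^2,\ 2G\|u-a\|\Big\}.$$

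*Then $B\ge0$. On the ball $\|u-a\|\le r$, the function $B(\cdot,z)$ is $6L_rr$-Lipschitz and at most $6L_rr^2$.*

*Proof.* The first three terms sum to at least $-\frac\rho2\|u-a\|^2$ by weak convexity, and to at least $-2G\|u-a\|$ by Lipschitz continuity. On the ball, their sum has Lipschitz constant at most $\min\{Lr,2G\}$. The last term has Lipschitz constant at most $\min\{\rho r,4G\}$. Finally, $B(a,z)=0$. □

**Lemma 4.** *Let $m\ge2$, and let distributions $Q_1,\dots,Q_m,Q$ satisfy $\int(dQ_u/dQ)^2dQ\le\sqrt m$ for all $u$. If $u$ is uniform, any estimator based on an observation from $Q_u$ identifies $u$ with probability at most $2^{-1/4}$.*

*Proof.* Condition on the estimator's internal randomness, and let $A_u$ be its disjoint decision regions. By Cauchy–Schwarz,

$$\frac1m\sum_uQ_u(A_u)\le\frac{m^{1/4}}m\sum_u\sqrt{Q(A_u)}\le m^{-1/4}.\qquad\square$$

We next construct the hard losses. Let $U$ be a finite set of unit vectors with pairwise inner products at most $1/2$. The balls $O_u=\{x:\|x-u\|\le1/8\}$, $u\in U$, are disjoint.

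Fix a smooth radial function $\omega:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1/16$ and $0$ for $\|x\|\ge1/8$. Use the same radial profile in every dimension. Put

$$\beta_u(x)=\tfrac12\big(\langle u,x\rangle-\tfrac34\big)_+^2,\qquad W_u(x)=\beta_u(x)\,\omega(x-u).$$

On $O_u$, the function $\beta_u$ is quadratic and at least $1/128$. The gradients and Hessians of $\omega$ and $W_u$ have operator norm at most a universal constant $C_1\ge2$.

For $z\in\{0,1\}^U$, define

$$\mathcal K_z=\{x:\langle u,x\rangle\le3/4\text{ whenever }z_u=1\},\qquad H_z(x)=\min_y\ \operatorname{dist}(y,\mathcal K_z)+\tfrac12\|x-y\|^2.$$

The function $H_z$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth. It equals $\frac12\operatorname{dist}(x,\mathcal K_z)^2$ when this distance is at most $1$.

**Lemma 5.** *(1) On $O_u$, we have $H_z=z_u\beta_u$.*

*(2) Let $0<\rho\le G/r$, $p=\rho/(C_1L_r)\le1/2$ and $s=r/2$. Suppose the gradient and Hessian of a smooth function $W$ have norm at most $pC_1$. Then*

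$$\ell(w,z)=\tfrac12L_rs^2\big[H_z(w/s)-W(w/s)\big]\tag{6}$$

*satisfies Assumption 1.*

*Proof.* Let $x\in O_u$. For $v\ne u$, we have $\langle v,x\rangle\le5/8$. Hence $x\in\mathcal K_z$ if $z_u=0$. If $z_u=1$, put $t=\langle u,x\rangle-3/4\in[1/8,3/8]$. The projection $x-tu$ onto the constraint of $u$ satisfies $\langle v,x-tu\rangle\le(1-t)/2+1/8$ for $v\ne u$. It therefore lies in $\mathcal K_z$, and the distance is $t$. This proves (1).

For (2), note that $pC_1\le1$. The weak convexity constant of (6) is at most $L_rpC_1/2\le\rho$. Its smoothness constant is at most $L_r$, and its Lipschitz constant is at most $L_rs\le G$. □

Finally, a spherical cap $\{v:\langle v,u\rangle\ge t\}$ has normalized measure at most $e^{-dt^2/2}$ for $0<t<1$. The caps around a maximal set with pairwise inner products at most $t$ cover the sphere. Such a set therefore has at least $\max\{2,e^{dt^2/2}\}$ elements.

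### A.2 Proof of Theorem 1

*Proof.* We have $\Phi_T(c)\le\min_{\mathcal W}\mathcal E$. For finite $L$, use $\Delta_T(u)\le\frac L2\|u-w_T^\circ\|^2$ and minimize along the segment from $c$ to $w_T^\circ$. For $L=\infty$, take $u=w_T^\circ$. This proves the first claim. Part (1) is Lemma 1 with $\alpha=\lambda-\rho$.

If $\lambda\ge2\rho$, part (2) follows by doubling the nonnegative right-hand side of part (1). Assume now that $\lambda<2\rho$. Then $\rho_K(r)<\rho$, so $\rho_K(r)^2=\rho L_rd/K$.

**Linearization.** Let $a$ minimize $\mathcal E$ over $\mathcal W$. Choose $g(z)\in\partial\ell(a,z)$ such that

$$\langle Pg+\lambda(a-c),u-a\rangle\ge0\qquad\text{for all }u\in\mathcal W.$$

Let $B$ be the remainder at $a$. For $u\in\mathcal W$,

$$\|u-a\|^2\le\frac4\lambda\big(\mathcal E(u)+\mathcal E(a)\big)\le\frac8\lambda\mathcal E(u),\tag{7}$$

and

$$PB(u)\overset{①}{\le}\mathcal E(u)-\mathcal E(a)+\frac\rho2\|u-a\|^2\overset{②}{\le}\frac{6\rho}\lambda\mathcal E(u),\tag{8}$$

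where ① uses the choice of $g$, and ② uses (7) and $\lambda<2\rho$.

**Control of the remainder.** Set $\theta=\lambda/(48\rho)$. The condition on $\lambda$ and the inequality $L_r\ge\rho$ imply

$$\frac{L_rd}{\theta K}\le\frac{48\lambda}{C_0^2},\qquad\theta\sqrt K\ge\frac{C_0}{48}.$$

Let $r_0=\max\{r,G/(\lambda\sqrt K)\}$ and $r_j=2^jr_0$. Apply Lemma 2(2) on each ball $\|u-a\|\le r_j$, with confidence parameter $t+j+1$. By Lemma 3, the additive error on that ball is at most

$$C\,\frac{L_rr_j^2d+Gr_j(t+j+1)}{\theta K}\le\frac{C'}{C_0}\lambda\,(r_j^2+r_0^2t^2).$$

Here we used $G/\sqrt K\le\lambda r_0$ and $(j+1)r_0\le r_j$. The constant $C'$ does not depend on $C_0$.

The smallest of these balls that contains $u$ has $r_j^2\le4\|u-a\|^2+r_0^2$. Choose $C_0$ large enough. Then, with probability at least $1-e^{-t}$, every $u$ satisfies

$$(P-P_K)B(u)\le\theta PB(u)+\frac\lambda{32}\|u-a\|^2+\lambda r_0^2(1+t^2).$$

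Combining this with (7) and (8), there is a random variable $Y\ge0$ with $\mathbb EY\le3\lambda r_0^2$ such that

$$(P-P_K)B(u)\le\tfrac38\mathcal E(u)+Y\qquad\text{for all }u\in\mathcal W.$$

**Conclusion.** Let $\xi=(P_K-P)g$, so that $\mathbb E\|\xi\|^2\le G^2/K$. By (7),

$$|\langle\xi,u-a\rangle|\le\tfrac18\mathcal E(u)+16\|\xi\|^2/\lambda.$$

Therefore

$$\begin{aligned}\phi_{D_T}(c)-\mathcal L_T(w_T^\circ)&=\mathcal E(\widehat w)+(P_K-P)\ell(a)+\langle\xi,\widehat w-a\rangle-(P-P_K)B(\widehat w)\\&\ge\tfrac12\mathcal E(\widehat w)+(P_K-P)\ell(a)-16\|\xi\|^2/\lambda-Y.\end{aligned}$$

Since $a$ is deterministic, taking expectations proves part (2).

It remains to verify (3). The tuned value always satisfies $G^2/(\lambda K)\le\chi(K,r)/2$. If $\chi(K,r)=Gr/\sqrt K$, then $\lambda r^2\lesssim\psi(K,r)$, and part (2) applies. Otherwise $\chi(K,r)=Lr^2<Gr/\sqrt K$. Then $\lambda>2L\ge2\rho$, and part (1) applies. □

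### A.3 Proof of Theorem 2

*Proof.* **Upper bounds.** Take $c=0$ and $\mathcal W=\mathbb R^d$. The first upper bound follows from (3) and the bound on $\Phi_T$. For the second, apply Theorem 1(1) with $\lambda=\rho+2G/(r\sqrt K)$, and use $\frac{\lambda L}{2(\lambda+L)}\le\kappa+\frac{\lambda-\rho}2$.

**The convex term.** Let $\alpha=\min\{L,G/(4r\sqrt K)\}$. Let $h(0)=0$, and let $h'(t)$ be $\alpha t$ clipped to $[-G/2,G/2]$. Consider

$$\ell(w,z)=h(w_1)-\tfrac G2zw_1,\qquad z\in\{-1,1\},\qquad\mathbb Ez=\pm2\alpha r/G.$$

The two tasks have minimizers $(\pm r,0,\dots,0)$. An output whose first coordinate is zero or has the wrong sign has excess risk at least $\alpha r^2/2$.

Relative to uniform signs, the likelihood ratio of $K$ samples has second moment at most $e^{1/4}<\sqrt2$. By Lemma 4, the average risk is $\gtrsim\alpha r^2\gtrsim\chi(K,r)$.

**The non-convex term.** From now on assume $\rho>0$, since there is nothing more to prove otherwise. Take $|U|\ge\max\{2,e^{d/8}\}$, and use (6) with $W=p\sum_{v\in U}W_v$.

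In task $u$, the coordinates of $z$ are independent Bernoulli variables. They have mean $p$, except that $z_u$ has mean $(1-\gamma)p$, where

$$\gamma=\min\Big\{1,\sqrt{\frac d{32pK}}\Big\}.$$

By Lemma 5(1), $\mathbb EH_z-W$ is nonnegative outside $O_u$ and equals $-\gamma p/32$ at $u$. Thus a global minimizer of the risk lies in $sO_u$, and it has norm at most $r$. Every point outside $sO_u$ has excess risk at least

$$L_rs^2\gamma p/64\ \gtrsim\ \rho_K(r)r^2.$$

Relative to independent Bernoulli$(p)$ coordinates, the likelihood ratio of $K$ samples has second moment

$$\Big(1+\frac{\gamma^2p}{1-p}\Big)^K\le e^{d/16}\le\sqrt{|U|}.$$

By Lemma 4, any learner misses $sO_u$ with probability at least $1-2^{-1/4}$ for uniform $u$. Using the harder of the two families proves (1).

**The exact floor.** Define a new profile $h$ on $[0,\infty)$ by $h(0)=0$ and

$$h'(t)=-\min\{\rho t,L(r-t)\}\quad(t<r),\qquad h'(t)=0\quad(t>r).$$

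Then $h(t)=-\kappa r^2$ for $t\ge r$, and $|h'(t)|\le\rho\min\{t,r\}$. The function $h(t)+\rho t^2/2$ is convex and nondecreasing. So is $Lt^2/2-h(t)$ when $L$ is finite.

For $z\subset\{1,\dots,d\}$, let $w_z$ be the restriction of $w$ to the coordinates in $z$. By the properties above, $h(\|w_z\|)$ is $\rho$-weakly convex, $L$-smooth and $\rho r$-Lipschitz.

Fix $\delta\in(0,1)$, put $\eta=4\rho r\sqrt\delta$, and define

$$f(w,z)=h(\|w_z\|)+\eta\sqrt{r^2+\|w\|^2}.$$

The second term is convex, $\eta$-Lipschitz and $(\eta/r)$-smooth. Hence $\ell=f/(1+4\sqrt\delta)$ satisfies Assumption 1.

In task $j$, the set $z$ contains $j$, and it contains each other coordinate independently with probability $\delta$. Let $F_j=\mathbb Ef$. Write $t=|w_j|$, and let $y$ be the norm of the remaining coordinates. The bound on $h'$ gives

$$\mathbb Eh(\|w_z\|)\ge h(t)-\min\{\rho\delta y^2/2,\ \rho r\sqrt\delta\,y\}.\tag{9}$$

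If $t>r$, reducing $t$ to $r$ does not increase $F_j$. If $t\le r$, then

$$\eta\Big(\sqrt{r^2+t^2+y^2}-\sqrt{r^2+t^2}\Big)\ge\frac{\eta y^2}{2\sqrt2\,r+y}\ge\rho\sqrt\delta\min\{y^2,ry\}.$$

By (9), setting $y=0$ then does not increase $F_j$ either. So $F_j$ has a global minimizer of norm at most $r$. Evaluating at $(t,y)=(r,0)$, and using (9) again, gives

$$\min F_j\le-\kappa r^2+\sqrt2\,\eta,\qquad F_j(w)\ge\rho r\big(3\sqrt\delta\,\|w\|-|w_j|\big).$$

Let $j$ be uniform. Given $K$ samples, $j$ is uniform on their intersection $I$. If $|I|\ge1/\delta$, the average of $|w_j|$ over $I$ is at most $\sqrt\delta\|w\|$. The posterior mean of $F_j(w)$ is then nonnegative for every $w$. Since excess risk is always nonnegative, every learner has average excess risk at least

$$\frac{\kappa r^2-\sqrt2\,\eta}{1+4\sqrt\delta}\ \Pr\big(|I|\ge1/\delta\big).$$

Here $|I|-1$ is binomial with parameters $d-1$ and $\delta^K$. Letting $d\to\infty$ and then $\delta\to0$ proves (2). □

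## B Proof of the Results in Secs. 3.3 and 3.4

### B.1 Proof of Theorem 3

*Proof.* **Lower bound.** First let $\mathcal T$ be the hard task distribution of Theorem 2(1) at radius $V$. Past tasks are independent of the new task, so the risk is $\gtrsim\psi(K,V)$.

Next let $\mathcal T$ be concentrated on one unknown task with a minimizer in $\mathbb B$. The learner then has $nK$ samples from that task, so its worst-case risk is $\gtrsim\psi(nK,R)$.

**Upper bound.** If $LR^2\le GR/\sqrt{nK}$, the output $0$ has risk at most $LR^2/2\le\psi(nK,R)$. We may therefore assume that $\chi(nK,R)=GR/\sqrt{nK}$.

Let $N=nk$, so that $nK/3\le N\le nK$. Abbreviate $\Delta_i=\Delta_{T_i}$ and $w_i^\circ=w_{T_i}^\circ$. Both estimators treat the tasks symmetrically, so it suffices to bound their expected average excess risk over all $n$ tasks.

**Case A: $\rho_N(R)\ge\rho/8$.** Use Estimator A with

$$\lambda=2\rho+\frac{2G^2}{K\chi(K,V)},\qquad\mu=2\rho+\frac G{R\sqrt{nK}}.$$

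For $W=(w_1,\dots,w_n)$ with mean $m$, define

$$\|W\|_*^2=\frac\lambda n\sum_i\|w_i-m\|^2+\mu\|m\|^2.$$

Since $\frac\rho n\sum_i\|w_i\|^2\le\frac12\|W\|_*^2$, objective (4) is $\frac12$-strongly convex in this norm. By Cauchy–Schwarz, $\|w_i\|\le\sqrt{n/\lambda+1/\mu}\,\|W\|_*$.

Condition on the tasks and apply Lemma 1 to all $nK$ samples. Compare with $w_i=\bar w+\frac L{L+\lambda}(w_i^\circ-\bar w)$, whose mean lies in $\mathbb B$. The expected average excess risk is at most

$$\frac{\min\{\lambda,L\}}2V^2+\frac\mu2R^2+\frac{4G^2}{\lambda K}+\frac{4G^2}{\mu nK}\ \lesssim\ \chi(K,V)+\frac{GR}{\sqrt{nK}}+\rho R^2.$$

In this case $\rho\lesssim\rho_{nK}(R)$, so this is the required bound.

**Case B: $\mu:=\rho_N(R)<\rho/8$.** Now $\mu^2=\rho L_Rd/N$. Use Estimator B with $\lambda=\lambda(k,V)$, and note that $\mu\le\rho_k(V)\le\lambda$. Take a $\nu$-net $\mathcal N\subset\mathbb B$ of size at most $(3R/\nu)^d$, where

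$$\nu=V\quad\text{if }\lambda\ge2\rho,\qquad\nu=R\sqrt{\mu/\lambda}\quad\text{if }\lambda<2\rho.$$

Define

$$\mathcal E_i(c)=\Delta_i(u_i(c))+\frac\lambda2\|u_i(c)-c\|^2,\qquad\bar{\mathcal E}(c)=\frac1n\sum_i\mathcal E_i(c).$$

Let $c^\circ$ be a net point nearest to $\bar w$. By Theorem 1 and (3),

$$\mathbb E\bar{\mathcal E}(c^\circ)\le\min\{\lambda,L\}(V^2+\nu^2)+C\psi(k,V)\lesssim\psi(k,V)+\mu R^2.\tag{10}$$

Condition on the tasks and on all $D_i'$. From now on, $P$ and $P_N$ refer to the $N$ samples in the sets $D_i''$. Choose $g_i(z)\in\partial\ell(w_i^\circ,z)$ with mean zero, and let $\xi_i$ be its average on $D_i''$.

Let $B_i$ be the remainder at $w_i^\circ$, and put $M=24L_RR^2$. By Lemma 3, $B_i$ takes values in $[0,M]$ and is $M/(2R)$-Lipschitz on $\mathbb B$. Also,

$$\mathbb E_{z\sim T_i}B_i(u,z)\le\Delta_i(u)+2\rho R^2,\qquad\frac{Md}N=\frac{24\mu^2R^2}\rho.\tag{11}$$

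On samples of task $i$, set $b(c,z)=B_i(u_i(c),z)$. With $J^\circ=\frac1n\sum_i\mathcal L_{D_i''}(w_i^\circ)$, we have

$$J(c)-J^\circ=\bar{\mathcal E}(c)+\frac1n\sum_i\langle\xi_i,u_i(c)-w_i^\circ\rangle-(P-P_N)b(c).\tag{12}$$

We bound the last two terms uniformly on $\mathcal N$.

*Step 1: the linear term.* Write $u_i(c)-w_i^\circ=(u_i(c)-c)+c-w_i^\circ$. By Young's inequality, the linear term is at least $-\frac14\bar{\mathcal E}(c)-Y_1$, where

$$Y_1=\frac2{\lambda n}\sum_i\|\xi_i\|^2+R\Big\|\frac1n\sum_i\xi_i\Big\|+\frac1n\sum_i\langle\xi_i,w_i^\circ\rangle.$$

The $\xi_i$ are independent and centered, so $\mathbb EY_1\le2G^2/(\lambda k)+GR/\sqrt N$.

*Step 2: a Lipschitz surrogate.* When $\lambda<2\rho$, the map $u_i$ may be discontinuous. We therefore define

$$a_i(c)=\begin{cases}u_i(c),&\lambda\ge2\rho,\\ \operatorname{argmin}_{a\in\mathbb B}\ \Delta_i(a)+\rho\|a-c\|^2,&\lambda<2\rho.\end{cases}$$

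A proximal map with parameter $\Lambda>\rho$ of a $\rho$-weakly convex function is $\Lambda/(\Lambda-\rho)$-Lipschitz. Hence $a_i$ is $2$-Lipschitz. In both cases,

$$\Delta_i(a_i(c))+\rho\|a_i(c)-c\|^2\le\Delta_i(u_i(c))+\rho\|u_i(c)-c\|^2.\tag{13}$$

Put $\tilde b(c,z)=B_i(a_i(c),z)$. It is $(M/R)$-Lipschitz in $c$. By (11) and (13), $P\tilde b(c)\le\bar{\mathcal E}(c)+6\rho R^2$. Lemma 2(2) with $\theta=\mu/\rho<1/8$ gives, for all $c\in\mathcal N$,

$$(P-P_N)\tilde b(c)\le\tfrac18\bar{\mathcal E}(c)+Y_2,\qquad\mathbb EY_2\lesssim\mu R^2+\frac{Md}{\theta N}\lesssim\mu R^2.$$

*Step 3: the difference.* Let $X(c)=b(c)-\tilde b(c)$. It vanishes if $\lambda\ge2\rho$, so assume $\lambda<2\rho$. By (13),

$$\|u_i(c)-a_i(c)\|^2\le4\|u_i(c)-c\|^2+\frac2\rho\Delta_i(u_i(c))\le\frac8\lambda\mathcal E_i(c).$$

On task $i$, we have both $|X|\le M\|u_i-a_i\|/(2R)$ and $|X|\le b+\tilde b$. Thus

$$\frac{PX(c)^2}M\overset{①}{\le}\frac1n\sum_i\frac{\|u_i-a_i\|}{2R}\big(2\Delta_i(u_i)+8\rho R^2\big)\overset{②}{\le}2\bar{\mathcal E}(c)+4\rho R\sqrt{\frac{8\bar{\mathcal E}(c)}\lambda},$$

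where ① uses (11) and (13), and ② uses $\|u_i-a_i\|\le2R$ and Cauchy–Schwarz.

Set $\eta=\sqrt{\lambda\mu}/(16\rho)\le1/32$. Then

$$\frac\eta MPX(c)^2\le\frac{\bar{\mathcal E}(c)}{16}+\sqrt{\frac{\mu R^2\bar{\mathcal E}(c)}2}\le\frac{\bar{\mathcal E}(c)}8+2\mu R^2.$$

Apply Lemma 2(1) with parameter $\eta$, and take a union bound over $\mathcal N$. This gives $(P-P_N)X(c)\le\frac18\bar{\mathcal E}(c)+Y_3$ for all $c\in\mathcal N$. With $x=\sqrt{\mu/\lambda}\le1$,

$$\mathbb EY_3\lesssim\mu R^2+\frac{Md\log(3/x)}{\eta N}\lesssim\mu R^2\big(1+x\log(3/x)\big)\lesssim\mu R^2.$$

*Step 4: conclusion.* Substituting the three bounds into (12) gives

$$\tfrac12\bar{\mathcal E}(\widehat c)\le J(\widehat c)-J^\circ+Y_1+Y_2+Y_3\le J(c^\circ)-J^\circ+Y_1+Y_2+Y_3.$$

The conditional mean of $J(c^\circ)-J^\circ$ is $\bar{\mathcal E}(c^\circ)$. By (10) and (3),

$$\mathbb E\bar{\mathcal E}(\widehat c)\lesssim\psi(k,V)+\frac{GR}{\sqrt N}+\mu R^2\lesssim\psi(K,V)+\psi(nK,R).$$

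This proves part (1).

**Number of evaluations.** Part (2) is the classical hidden-well argument [18]. Take $|U|\ge e^{d/8}$ and $s=R/2$, and draw $u\in U$ uniformly. Let every sample of every task have the loss

$$-(\rho/C_1)\,s^2\,\omega(w/s-u).$$

Both assumptions hold, and every query outside $sO_u$ returns zero. Counting the output as one more query, the learner visits $sO_u$ with probability at most $1/2$. If it does not, its excess risk is $\rho s^2/C_1$. □

### B.2 Proof of Theorem 4

*Proof of part (1).* Let $F(w)=\mathbb E_T\Phi_T(w)$. The learned prior $c$ is independent of the new task. By (3), the risk is at most $2\mathbb EF(c)+C\psi(K,V)$, and $F(\bar w)\lesssim\psi(K,V)$.

The function $\phi_D(w)=\min_v\mathcal L_D(w+v)+\frac\lambda2\|v\|^2$ is $G$-Lipschitz. Hence

$$b(w,D)=\phi_D(w)-\phi_D(\bar w)+2GR$$

takes values in $[0,4GR]$ on $\mathbb B$. Regard the $n-1$ datasets as samples. Since $c$ minimizes the empirical objective, $F(c)-F(\bar w)\le(P-P_{n-1})b(c)$.

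If $d\le n-1$, Lemma 2(2) with $\theta=\sqrt{d/(n-1)}$ bounds the expectation of the right-hand side by $CGR\sqrt{d/n}$. Otherwise, use $F(c)-F(\bar w)\le2GR$. □

*Proof of part (2).* We use Lemma 5 at radius $R$ and work in the coordinates $x=w/s$. The symbol $c$ now denotes the rescaled prior. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in the other parameters.

**The environment.** Fix a set $\mathcal A$ of $\lceil e^{d/80000}\rceil$ unit vectors with pairwise inner products at most $1/200$. Draw $u^\circ\in\mathcal A$ uniformly. Given $u^\circ$, a task is specified by two independent sets.

- The *good set* $A\subset\mathcal A$ contains $u^\circ$. It contains each other element independently with probability $1/1000$.
- The *decoy set* $U$ consists of $\lceil e^{d/20}\rceil$ independent uniform unit vectors. We condition on the event that all distinct vectors in $U\cup\mathcal A$ have inner product at most $1/2$.

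By the cap bound, the conditioning event has probability $1-o(1)$.

A sample $z\in\{0,1\}^U$ has independent Bernoulli$(p)$ coordinates. Its loss is (6) with

$$W(x)=p\sum_{v\in U}W_v(x)+\frac{\gamma p}{256}\sum_{u\in A}\omega\big(2(x-u)\big),\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac d{900pK}}\Big\}.$$

The summands have disjoint supports, so Lemma 5(2) applies.

Call the balls of radius $1/16$ around points of $A$ *good balls*. The function $\mathbb EH_z-W$ is nonnegative outside the good balls. It attains its minimum $-\gamma p/256$ at every $u\in A$. Thus all tasks share the minimizer $su^\circ\in\mathbb B$. Any output outside the good balls has excess risk at least

$$L_Rs^2\gamma p/512\ \gtrsim\ \rho_K(R)R^2.$$

**The prior is not aligned with a good point.** Let

$$S=\{u\in\mathcal A:\langle u,c\rangle>\|c\|/10\}.$$

If $S$ is nonempty, then

$$\frac{|S|^2}{100}<\Big\|\sum_{u\in S}u\Big\|^2\le|S|+\frac{|S|^2}{200},$$

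so $|S|<200$.

Given the past tasks, $u^\circ$ is uniform on the intersection $I$ of their good sets, with $I=\mathcal A$ if $n=1$. The variable $|I|-1$ is binomial with parameters $|\mathcal A|-1$ and $1000^{-(n-1)}$. Since $n\le10^{-6}d$,

$$\Pr(u^\circ\in S)\le200\,\mathbb E\frac1{|I|}\le\frac{200\cdot1000^{\,n-1}}{|\mathcal A|}=o(1).$$

Each other element of $S$ is good for the new task with probability $1/1000$. Therefore, with probability at least $4/5-o(1)$,

$$\langle u,c\rangle\le\|c\|/10\qquad\text{for every good point }u\text{ of the new task}.\tag{14}$$

**Some decoy is aligned with the prior and looks better.** Call a decoy $v$ *lucky* if the average of $z_v$ over the $K$ samples is at most $(1-\gamma)p$. We claim that this has probability at least $e^{-d/100}$.

If $pK\le d/200$, the claim follows from $(1-p)^K\ge e^{-2pK}$. Otherwise $\gamma^2pK=d/900$, and we use the reverse Chernoff bound of [19]. It states that, for $p,\gamma\in(0,1/2]$ with $\gamma^2pK\ge3$,

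$$\Pr\big(\operatorname{Bin}(K,p)\le(1-\gamma)pK\big)\ge e^{-9\gamma^2pK}.$$

For large $d$, the set of unit vectors with $\langle v,c\rangle\ge\|c\|/10$ also has measure at least $e^{-d/100}$. Indeed, for $c\ne0$ its measure is $0.99^{\,d/2+o(d)}$.

The decoys and samples of the new task are independent of $c$. Without the conditioning, the probability that no lucky decoy lies in this set is at most $\exp(-e^{d/20-d/50})$. Hence, with probability $1-o(1)$ also after conditioning, some lucky decoy $v$ satisfies

$$\langle v,c\rangle\ge\|c\|/10.\tag{15}$$

**Conclusion.** Suppose (14) and (15) hold. All centers are unit vectors, so $v$ is at least as close to $c$ as every good center. The ball of radius $1/16$ around $v$ therefore contains a point at least as close to $c$ as any point of any good ball.

On the ball around $v$, the empirical average of $H_z-W$ is at most $-\gamma p/128$. On every good ball, it is at least $-\gamma p/256$. Hence, whatever the value of $\lambda$, no point of a good ball minimizes (2).

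For large $d$, both events hold with probability at least $3/4$. Since this is an average over $u^\circ$, the same bound holds for some fixed $u^\circ$. □
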